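# A Spectral Theory for Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the spectral theorem extends from symmetric kernels to symmetric functions of $m$ variables. The question was raised by Pareek and Ravikumar, whose product representation of listwise ranking functions depends on it. We ask for a series $f=\sum_t\lambda_t\prod_j g_t(x_j)$ with real terms that converges in every order, as an eigenfunction expansion does. We show that every square-integrable symmetric function of three variables has such a series, and that this is false for four or more variables. The ranking representation therefore holds for lists of four documents and fails for lists of five. For every $m$ we find the sharp condition on the singular values of $f$ that restores it, namely $\sum_i i^{\lfloor m/2\rfloor-1}\sigma_i^2<\infty$. We also give the complete answer in $L^p$ for $1\le p<\infty$. From four variables on, only $L^1$ remains, which is the setting of the signed De Finetti theorem.

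## 1 Introduction

A listwise ranking function scores each document in light of the other documents on the list. It is *exchangeable* if shuffling the list shuffles the scores in the same way. Pareek and Ravikumar [1] proposed that the score of document $i$ under any such function can be written as

$$h(x_i,\{x_{\setminus i}\})=\sum_t \pm\prod_{j\ne i} g_t(x_i,x_j). \tag{1}$$

We have added signs to their formula, since these are needed already for three documents. Suppose that the list has $m+1$ documents and that $x_i$ is held fixed. Then (1) asks for a decomposition of a symmetric function of the remaining $m$ documents:

$$f(x_1,\dots,x_m)=\sum_t\lambda_t\prod_{j=1}^m g_t(x_j). \tag{2}$$

On a finite feature space this is symmetric tensor decomposition [2]. For $m=2$ it is the Hilbert–Schmidt theorem. For densities that extend to infinite exchangeable sequences, De Finetti's theorem gives an integral version. These are the three cases treated in [1], where the extension of the spectral theorem to $m\ge3$ is posed as an open problem in functional analysis.

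The problem needs a mode of convergence, and three natural choices can be set aside:

- Orthogonal terms are too much to ask. For $m\ge3$ they exist only for special tensors [3].
- Summable norms are also too much. For $m=2$ they force the kernel to be of trace class.
- Convergence in one suitably chosen order is too little. Greedy approximation provides it for any family of functions with dense span [4], so it says nothing about products.

What remains of the Hilbert–Schmidt theorem is *unconditional* convergence. It makes the sum in (1) depend only on the collection of terms. It also means that the terms can be pruned, or reweighted by bounded factors, without making the scores diverge.

Our main result lists all pairs $(m,p)$, with $1\le p<\infty$, for which every symmetric $f\in L^p$ has an unconditionally convergent real expansion (2):

| Variables $m$ | Documents | Exponents $p$ |
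|---|---|---|
| $2$ | $3$ | $2,\ \frac43,\ \frac65,\ \frac87,\dots$ and $1$ |
| $3$ | $4$ | $2$ and $1$ |
| $\ge4$ | $\ge5$ | $1$ only |

Thus the $L^2$ spectral theorem extends by exactly one variable. Beyond that point we identify the hypothesis it needs, in terms of the singular values of an ordinary linear operator attached to $f$. For $d$-dimensional features the hypothesis is met by functions with $d(\lfloor m/2\rfloor-1)/2$ square-integrable derivatives, and no smaller number suffices.

The column $p=1$ is essentially known from work on signed De Finetti theorems [7, 8, 9]. The first row is a matrix form of the Hardy–Littlewood majorant problem [10, 11, 12]. To our knowledge the remaining cases and the singular value criterion are new. Appendix A discusses earlier work in more detail.

We begin with the discrete case, where we construct decompositions from Gaussian vectors and find their exact cost in terms of the dimension. We then pass to the continuous case, and finally return to ranking functions.

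## 2 Problem Setup

Let $(\mathcal X,\mu)$ be a standard probability space without atoms, for instance $[0,1]^d$. Throughout,

$$m\ge2,\qquad k=\lfloor m/2\rfloor,\qquad 1\le p<\infty,\qquad 1/p+1/q=1.$$

Functions are real unless stated otherwise. The positive constants $C,c$ depend only on $m$ and $p$.

We write $\|\cdot\|$ for the $L^2$ norm of a function and for the Euclidean (Frobenius) norm of a vector, matrix or tensor. For a tensor or function $S$ of order $m$, put $S(v_1,\dots,v_m)=\langle S,v_1\otimes\dots\otimes v_m\rangle$ and $S(g)=S(g,\dots,g)$. A dot marks slots left empty, and $\operatorname{Sym}$ averages over permutations of the slots. With independent uniform signs $\epsilon_j$, the polarization identity reads

$$\operatorname{Sym}(v_1\otimes\dots\otimes v_m)=\frac1{m!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_m\Big(\sum_j\epsilon_jv_j\Big)^{\otimes m}\Big]. \tag{3}$$

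**Definition 2.1 (Product expansion)** *An expansion of a symmetric $f\in L^p(\mathcal X^m)$ is a series $f=\sum_t\lambda_tg_t^{\otimes m}$, with $\lambda_t\in\mathbb R$ and $g_t\in L^p(\mathcal X)$, that converges unconditionally in $L^p$. Its size is*

$$\sup_{F\text{ finite},\ \pm}\Big\|\sum_{t\in F}\pm\lambda_tg_t^{\otimes m}\Big\|_p=\sup_{\|S\|_q\le1}\sum_t|\lambda_tS(g_t)|.$$

*Let $U_p(f)$ be the infimum of the sizes of expansions of $f$, with $U_p(f)=\infty$ if there is none.*

An unconditionally convergent series has finite size. In the second supremum $S$ may be taken symmetric.

**Definition 2.2 (Singular values)** *For symmetric $f\in L^2(\mathcal X^m)$, let $\sigma_1(f)\ge\sigma_2(f)\ge\dots$ be the singular values of the operator $g\mapsto f(g,\cdot)$ from $L^2(\mathcal X)$ to $L^2(\mathcal X^{m-1})$. They satisfy $\sum_i\sigma_i(f)^2=\|f\|^2$.*

**Lemma 2.3 (Basic properties)**

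(a) *We have $\|f\|_p\le U_p(f)$. If $\sum_jU_p(f_j)<\infty$, then $U_p(\sum_jf_j)\le\sum_jU_p(f_j)$.*

(b) *Either $U_p(f)\le C\|f\|_p$ for all symmetric $f$, or the functions that have an expansion form a meagre subset of the symmetric functions in $L^p$.*

(c) *Let $f=\int\lambda_\theta g_\theta^{\otimes m}\,\nu(d\theta)$, where $\nu$ is a finite positive measure, the $g_\theta$ lie in one finite-dimensional space, and the integrand is integrable. Then $U_p(f)\le\sup_{\|S\|_q\le1}\int|\lambda_\theta S(g_\theta)|\,\nu(d\theta)$.*

(d) *Let $B\in L^q(\mathcal X^m)$. Call a random $S\in L^q(\mathcal X^m)$ a majorant of $B$ if $|B(g)|\le\mathbb E|S(g)|$ for all $g$. In that case $|\langle B,f\rangle|\le U_p(f)\,\mathbb E\|S\|_q$ for every $f$ that has an expansion.*

**Proof** (a) The first claim is immediate. For the second, pool nearly optimal expansions of the $f_j$. The size of the pool is at most the sum of the sizes. For large $J$, every finite sum of terms from the expansions with $j>J$ is small, and each of the first $J$ expansions satisfies the Cauchy criterion. So the pool converges unconditionally to $\sum_jf_j$.

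(b) By (a), the set $\{U_p<\infty\}$ is a Banach space under $U_p$, continuously included in $L^p$. Apply the open mapping theorem.

(c) Approximate the integrand, within $\eta$ in $L^1(\nu)$, by one of the same form that takes finitely many values. This gives a finite expansion of a tensor within $\eta$ of $f$. By (3), the symmetric tensors over a finite-dimensional space have a basis of powers. Expanding the remainder in this fixed basis adds a size that tends to $0$ with $\eta$.

(d) For any expansion, $|\langle B,f\rangle|\le\sum_t|\lambda_tB(g_t)|\le\mathbb E\sum_t|\lambda_tS(g_t)|$. ∎

## 3 Spectral theory

The two main theorems are as follows.

**Theorem 3.1 (Range of the spectral theorem)** *Every symmetric $f\in L^p(\mathcal X^m)$ has an expansion if and only if one of the following holds:*

1. *$p=1$;*
2. *$m=2$ and $q$ is an even integer;*
3. *$m=3$ and $p=2$.*

*In these cases $U_p(f)\le C\|f\|_p$. In all other cases the functions that have an expansion form a meagre set.*

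**Theorem 3.2 (Sharp criterion in $L^2$)**

(a) *Every symmetric $f\in L^2(\mathcal X^m)$ satisfies*

$$U_2(f)^2\le C\sum_i i^{k-1}\sigma_i(f)^2. \tag{4}$$

(b) *Let $s_1\ge s_2\ge\dots\ge0$ satisfy $\sum_is_i^2<\infty$ and $\sum_ii^{k-1}s_i^2=\infty$. Then some symmetric $f$ with $\sigma_i(f)\le s_i$ for all $i$ has no expansion in $L^2$.*

For $m\le3$ we have $k=1$, so the right side of (4) is $C\|f\|^2$.

### 3.1 The Discrete Case: Tensor Decomposition

A symmetric tensor on $\mathbb R^N$ always has a finite decomposition, so the only question is its size. We regard such a tensor as a function by choosing $N$ orthonormal functions in $L^2(\mathcal X)$.

**Theorem 3.3 (Product decomposition for symmetric tensors)** *Inequality (4) holds for every symmetric tensor $T$ of order $m$ on $\mathbb R^N$, with $C$ independent of $N$.*

The proof uses two standard facts about Gaussian vectors.

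**Proposition 3.4 (Wick's formula and hypercontractivity [13, Chapters 3 and 5])** *Fill some slots of a tensor $K$ with vectors taken, with repetition, from a family of independent standard Gaussian vectors. The result is a sum of terms, one for each set of disjoint pairs of slots such that paired slots hold the same vector.*

- *The root mean square norm of a term is at most a constant times the norm of $K$ traced over its pairs.*
- *A term is deterministic if all filled slots are paired, and has mean zero otherwise.*

*Moreover, each $L^r$ norm, $r<\infty$, of a tensor-valued polynomial in Gaussian variables is at most a constant times its $L^2$ norm. The constants depend only on the degree and on $r$.*

For a vector with law $N(0,\Sigma)$, tracing a pair contracts two slots with $\Sigma$, which multiplies the norm by at most $\|\Sigma\|$. An unpaired slot is multiplied by $\Sigma^{1/2}$, which costs at most $\|\Sigma\|^{1/2}$.

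In the next two lemmas, $P$ is an orthogonal projection of rank at most $2n$, so that $\|P\|\le\sqrt{2n}$. The first lemma is the step that is special to three variables.

**Lemma 3.5 (Three slots)** *Let $x,y$ be independent with law $N(0,P)$. Let the vector $w$ be bilinear in $(x,y)$, with $\mathbb E\,ww^\top\preceq\mathrm{Id}$ and $\mathbb E\|w\|^2\le2n$. Then for every tensor $K$ of order three and all $v_1,v_2,v_3\in\{w,x,y\}$,*

$$\mathbb E|K(v_1,v_2,v_3)|\le C\sqrt n\,\|K\|.$$

**Proof** Regard $x$ and $y$ as standard Gaussian vectors on the range of $P$. Each $v_i$ is the image of $x$, $y$ or $x\otimes y$ under a linear map $V_i$. Since $V_iV_i^\top=\mathbb E\,v_iv_i^\top$, this map has operator norm at most $1$ and Frobenius norm at most $\sqrt{2n}$.

Apply Wick's formula to $(V_1^\top\otimes V_2^\top\otimes V_3^\top)K$. Each $v_i$ owns at most one $x$-slot and at most one $y$-slot. A term therefore has at most one $x$-pair and one $y$-pair, and each pair joins two different indices in $\{1,2,3\}$. Any two pairs from a set of three elements intersect. So some index, say $1$, belongs to all the pairs.

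The traced tensor is then a contraction between $V_1$ and $(\mathrm{Id}\otimes V_2^\top\otimes V_3^\top)K$, with no trace inside either one. By Cauchy–Schwarz its norm is at most $\sqrt{2n}\,\|K\|$. ∎

**Lemma 3.6 (Random covariance)** *Let $1\le j\le m$. Take $u_{j+1},\dots,u_m$, with repetition, from a family of independent $N(0,P)$ vectors. Let $\Sigma\succeq0$ be a function of the family with*

$$\mathbb E\Sigma\preceq C\,\mathrm{Id},\qquad \mathbb E\|\Sigma\|^m\le Cn^{m/2}.$$

*Given the family, let $y$ have law $N(0,\Sigma)$. Then for every tensor $K$ of order $m$,*

$$\mathbb E|K(y,\dots,y,u_{j+1},\dots,u_m)|\le Cn^{k/2}\|K\|.$$

**Proof** Assume $\|K\|=1$ and put $r=m-j$. Write $K(\cdot,u_{j+1},\dots,u_m)=\bar F+F'$, where $\bar F$ is its mean. By Wick's formula, $\bar F=0$ if $r$ is odd, and $\|\bar F\|\le Cn^{r/4}$ if $r$ is even. Each term of $F'$ has at most $(r-1)/2$ pairs, so $\mathbb E\|F'\|^2\le Cn^{(r-1)/2}$.

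Condition on the family. For any tensor $F$ of order $j$, Wick's formula in $y$ gives

$$\mathbb E_y|F(y)|\le C\|\Sigma\|^{j/2}\|F\|.$$

By Cauchy–Schwarz, $F'$ contributes at most $Cn^{(m-1)/4}\le Cn^{k/2}$, and $\bar F$ contributes at most $Cn^{m/4}$. This proves the lemma unless $m$ is odd and $r$ is even.

In that case $j$ is odd, so every Wick term of $\bar F(y)$ has an unpaired slot. Writing $\Sigma^{1/2}_{(i)}$ for $\Sigma^{1/2}$ acting on slot $i$, we get

$$\mathbb E_y|\bar F(y)|\le C\|\Sigma\|^{(j-1)/2}\sum_{i\le j}\|\Sigma^{1/2}_{(i)}\bar F\|.$$

Since $\bar F$ is deterministic and $\mathbb E\Sigma\preceq C\,\mathrm{Id}$, we have $\mathbb E\|\Sigma^{1/2}_{(i)}\bar F\|^2\le C\|\bar F\|^2$. The contribution of $\bar F$ is therefore at most $Cn^{(j-1)/4+r/4}=Cn^{k/2}$. ∎

**Proof of Theorem 3.3** The case $m=2$ is the spectral theorem, so let $m\ge3$. Use the singular vectors of $T$ as coordinates. The Gram matrix of the slices of $T$ along any slot is then $\rho=\operatorname{diag}(\sigma_i^2)$. Set $\sigma_i=0$ for $i>N$.

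Say that the index $i$ has *level* $\ell$ if $2^\ell\le i<2^{\ell+1}$. Let $\Delta_\ell$ be the projection onto the coordinates of level $\ell$, and put

$$P_\ell=\Delta_0+\dots+\Delta_\ell,\qquad D_\ell=\sum_{b\ge0}2^{-b/8}\Delta_{\ell+b}.$$

When $\ell$ is fixed we write $n=2^\ell$. The rank of $P_\ell$ is less than $2n$.

*Step 1: weights for a test tensor.* Fix a symmetric $S$ with $\|S\|\le1$. Let $D_\ell S$ denote the action of $D_\ell$ on the first slot, and let $S(P_\ell,\cdot)$ denote the contraction of two slots with $P_\ell$. Define

$$\omega_\ell=\|D_\ell S\|+2^{-\ell/2}\|S(P_\ell,\cdot)\|+2^{-\ell/2}.$$

We have $\sum_\ell D_\ell^2\preceq C\,\mathrm{Id}$. The matrices $2^{-\ell/2}P_\ell$ have inner products at most $2\cdot2^{-|\ell-\ell'|/2}$, so their Gram matrix has bounded operator norm. Hence

$$\sum_\ell\omega_\ell^2\le C. \tag{5}$$

If $u_1,\dots,u_m$ are taken with repetition from independent $N(0,P_\ell)$ vectors, then

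$$\mathbb E|S(u_1,\dots,u_m)|\le Cn^{k/2}\omega_\ell. \tag{6}$$

Indeed, a Wick term with $a$ pairs, $1\le a\le k$, is bounded by $Cn^{(a-1)/2}\|S(P_\ell,\cdot)\|$. The term with no pairs is bounded by $C$.

*Step 2: what must be constructed.* We will split $T$ into at most $3^m$ tensors of the form $\sum_\ell\operatorname{Sym}T_\ell$. For each of them we will find numbers $\tau_\ell\ge0$ and random pairs $(\lambda_\ell,g_\ell)$, not depending on $S$, such that $|\lambda_\ell|\le1$ and

$$\operatorname{Sym}T_\ell=\tau_\ell\,\mathbb E[\lambda_\ell g_\ell^{\otimes m}],\qquad \mathbb E|S(g_\ell)|\le C2^{k\ell/2}\omega_\ell,\qquad \sum_\ell2^{k\ell}\tau_\ell^2\le C\sum_\ell2^{k\ell}\sigma_{2^\ell}^2. \tag{7}$$

By monotonicity, the last sum is at most $C\sum_ii^{k-1}\sigma_i^2$. So Lemma 2.3(c), Cauchy–Schwarz and (5) will give (4).

Each $T_\ell$ will have the form $(\Pi_1\otimes\dots\otimes\Pi_m)T$ for coordinate projections $\Pi_j$. Its Gram matrix along slot $j$ is then at most $\Pi_j\rho$. Levels with $\tau_\ell=0$ will have $T_\ell=0$ and are omitted.

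*Step 3: the case $m=3$.* Group the entries of $T$ by the largest level $\ell$ among their indices, and then by the set of slots that attain it. Fix that set. After a permutation of the slots, which does not affect $\operatorname{Sym}$, we have $\Pi_1=\Delta_\ell$ and $\Pi_2,\Pi_3\preceq P_\ell$.

Put $\tau_\ell=\sigma_{2^\ell}$. Let $x,y$ be independent $N(0,P_\ell)$ vectors and let $w=T_\ell(\cdot,x,y)/\tau_\ell$. Then

$$T_\ell=\tau_\ell\,\mathbb E[w\otimes x\otimes y],\qquad \mathbb E\,ww^\top\preceq\Delta_\ell.$$

Polarization gives the identity in (7), with $g_\ell=\pm w\pm x\pm y$. Expand $S(g_\ell)$ multilinearly. The terms without $w$ are covered by (6). In any other term we may place $w$ first and replace $S$ by $\Delta_\ell S$, whose norm is at most $\omega_\ell$. Lemma 3.5 then completes the proof of (7).

*Step 4: the case $m\ge4$.* Group the entries by the *second* largest level $\ell$, counted with multiplicity. Group them further by which slots have level below, equal to or above $\ell$, and fix this pattern. After a permutation of the slots, $\Pi_1$ and $\Pi_2$ involve only levels at least $\ell$, while $\Pi_3,\dots,\Pi_m\preceq P_\ell$. Put

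$$\tau_\ell^2=\sum_{b\ge0}2^{3b/2}\sigma_{2^{\ell+b}}^2.$$

The last inequality in (7) holds because $k\ge2>3/2$.

Let $x_3,\dots,x_m$ be independent $N(0,P_\ell)$ vectors, and set

$$M=T_\ell(\cdot,\cdot,x_3,\dots,x_m)/\tau_\ell,\qquad A=M+M^\top=A_+-A_-,$$

where $A_\pm$ are the positive and negative parts of $A$. Choose a uniform sign $\epsilon$, and then draw $y$ from $N(0,A_\epsilon)$. We obtain

$$\operatorname{Sym}T_\ell=\tau_\ell\,\mathbb E\big[\epsilon\operatorname{Sym}(y\otimes y\otimes x_3\otimes\dots\otimes x_m)\big].$$

Polarization again gives the identity in (7). The terms of $S(g_\ell)$ without $y$ are covered by (6).

For the other terms, work on the span of the levels at least $\ell$. This space contains $y$, and $D=D_\ell$ is invertible on it. Let $R$ be the restriction of $\rho/\tau_\ell^2$ to this space. The choice of $\tau_\ell$ gives

$$D^{-4}R\preceq\mathrm{Id},\qquad \operatorname{tr}(D^{-4}R)\le n.$$

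Since $A^2\preceq2MM^\top+2M^\top M$, we also have $\mathbb EA^2\preceq4R$.

Fix $\epsilon$. The conditional covariance of $D^{-1}y$ is $\Sigma=D^{-1}A_\epsilon D^{-1}\preceq D^{-1}|A|D^{-1}$. We have $(\mathbb E|A|)^2\preceq\mathbb EA^2$, and the square root is operator monotone. Therefore

$$\mathbb E\Sigma\preceq2D^{-1}R^{1/2}D^{-1}\preceq2\,\mathrm{Id}.$$

Next, $\|\Sigma\|^2\le\operatorname{tr}(D^{-2}|A|D^{-2}|A|)\le\|D^{-2}A\|^2$. The matrix $D^{-2}A$ is a polynomial in the $x_i$ with mean square norm at most $4n$. Hypercontractivity gives $\mathbb E\|\Sigma\|^m\le Cn^{m/2}$.

Consider a term of $S(g_\ell)$ with $j\ge1$ copies of $y$, placed first. Apply Lemma 3.6 to the vector $D^{-1}y$ and the tensor $K=(D^{\otimes j}\otimes\mathrm{Id}^{\otimes(m-j)})S$. Since $\|K\|\le\omega_\ell$, this proves (7). ∎

The lower bounds come from tensors that have a large norm but are small on every power.

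**Lemma 3.7 (Flat tensors)** *For every $n$ there is a symmetric tensor $Z$ of order $m$ on $\mathbb R^n$, with entries in $[-1,1]$, such that*

$$\|Z\|^2\ge cn^m,\qquad \sigma_1(Z)\le Cn^{(m-1)/2},\qquad |Z(g)|\le C\sqrt n\,\|g\|^m\ \text{ for all } g.$$

**Proof** Let $Z$ be the symmetrization of an array of independent signs. Then $\|Z\|^2\le n^m$ and $\mathbb E\|Z\|^2=\binom{n+m-1}{m}\ge n^m/m!$. So the first bound holds with probability at least $c$.

A sign array of format $n_1\times\dots\times n_r$, viewed as an $r$-linear form on Euclidean spaces, has expected norm at most $C_r\sqrt{n_1+\dots+n_r}$ [14]. Apply this to the array and to its flattenings of format $n\times n^{m-1}$. By Markov's inequality, the other two bounds fail with probability less than $c$ when $C$ is large. ∎

**Remarks:**

**I.** The largest value of $U_2(T)/\|T\|$ on $\mathbb R^n$ has order exactly $n^{(k-1)/2}$. The upper bound is Theorem 3.3. For the lower bound, $Z$ has the majorant

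$$S=C\sqrt n\,\mathrm{Id}^{\otimes k}\quad(m\text{ even}),\qquad S=C\sqrt n\,\xi\otimes\mathrm{Id}^{\otimes k}\quad(m\text{ odd}), \tag{8}$$

where $\xi$ is standard Gaussian. In both cases $\mathbb E\|S\|\le Cn^{(1-k)/2}\|Z\|$, and Lemma 2.3(d) applies.

**II.** Dually, suppose real cubic forms satisfy $B(g)^2\le\sum_aS_a(g)^2$ for all $g\in\mathbb R^n$. Then their symmetric tensors satisfy $\|B\|^2\le C\sum_a\|S_a\|^2$, with $C$ independent of $n$. To see this, take $f=B$ in Lemma 2.3(d), with a Gaussian combination of the $S_a$ as majorant. By (8), the statement is false in every higher degree.

### 3.2 The Continuous Case

We treat $L^2$ first, then the other $L^p$ spaces, and then the operator norm.

#### 3.2.1 Argument via Singular Values

**Proof of Theorem 3.2(a)** Let $(e_i)$ be any orthonormal sequence such that $f$ lies in the closed span of its $m$-fold tensor products. We prove that

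$$U_2(f)\le C\|f\|_*,\qquad\text{where}\quad\|f\|_*^2=\sum_ii^{k-1}\|f(e_i,\cdot)\|^2. \tag{9}$$

Choosing the singular functions of $f$ as the $e_i$ gives (4).

Suppose first that $f$ involves only finitely many $e_i$. The eigenvalues of its Gram matrix majorize the diagonal, and the weights $i^{k-1}$ are nondecreasing. So $\sum_ii^{k-1}\sigma_i(f)^2\le\|f\|_*^2$, and Theorem 3.3 applies.

In general, $\|\cdot\|_*$ is a weighted $\ell_2$ norm on the coefficients of $f$. If it is finite, the truncations of $f$ converge in it. Passing to a rapidly convergent subsequence, we write $f=\sum_jf_j$, where each $f_j$ is symmetric, involves finitely many $e_i$, and $\sum_j\|f_j\|_*\le3\|f\|_*$. Now apply Lemma 2.3(a). ∎

**Proof of Theorem 3.2(b)** Take any orthonormal sequence $(e_i)$, define $\Delta_\ell$ as before, and put $n_\ell=2^\ell$. Rescaling Lemma 3.7 gives symmetric tensors $G_\ell$ on the range of $\Delta_\ell$ with

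$$\sigma_1(G_\ell)\le1,\qquad\|G_\ell\|^2\ge cn_\ell,\qquad|G_\ell(g)|\le Cn_\ell\,\alpha_\ell^m,$$

where $\alpha_\ell=\|\Delta_\ell g\|/\sqrt{n_\ell}$. Let

$$f=\sum_\ell s_{2^{\ell+1}}G_\ell.$$

Its Gram operator is block diagonal and is at most $\operatorname{diag}(s_i^2)$. Hence $f\in L^2$, $\sigma_i(f)\le s_i$ and $\|f(e_i,\cdot)\|\le s_i$.

Let $\beta_\ell\ge0$ be finitely supported with $\sum_\ell\beta_\ell^2=1$, and set $B=\sum_\ell\beta_\ell n_\ell^{k/2-1}G_\ell$. Then

$$\langle B,f\rangle\ge c\sum_\ell\beta_\ell n_\ell^{k/2}s_{2^{\ell+1}},\qquad|B(g)|\le C\sum_\ell a_\ell,\qquad\text{where } a_\ell=\beta_\ell n_\ell^{k/2}\alpha_\ell^m.$$

We construct a random $S$ with $\mathbb E\|S\|\le C$ and $\sum_\ell a_\ell\le C\,\mathbb E|S(g)|$ for all $g$. Regard $\Delta_\ell$ as a tensor of order two. The tensors $K_\ell=(\Delta_\ell/\sqrt{n_\ell})^{\otimes k}$ are orthonormal, and $K_\ell(g)=n_\ell^{k/2}\alpha_\ell^{2k}$.

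If $m$ is even, take $S=\sum_\ell\beta_\ell K_\ell$. Then $S(g)=\sum_\ell a_\ell$.

If $m$ is odd, put $\gamma=k/(4m)$ and take

$$S=\sum_{\ell\le\ell'}2^{-\gamma(\ell'-\ell)}\beta_\ell^{1/m}\beta_{\ell'}^{1-1/m}\ \xi_{\ell\ell'}\otimes K_{\ell'},$$

with independent $\xi_{\ell\ell'}$ of law $N(0,\Delta_\ell/n_\ell)$. Then

$$\mathbb E\|S\|^2\le\sum_{\ell\le\ell'}4^{-\gamma(\ell'-\ell)}(\beta_\ell^2+\beta_{\ell'}^2)\le C.$$

For fixed $g$, the value $S(g)$ is a sum of independent centred Gaussians. The one indexed by $(\ell,\ell')$ has standard deviation

$$2^{\gamma(\ell'-\ell)}a_\ell^{1/m}a_{\ell'}^{1-1/m}\ \ge\ 2^{\gamma(\ell'-\ell)}\min(a_\ell,a_{\ell'}).$$

Let $\ell^*$ maximize $a_\ell$. Using the pair formed by $\ell$ and $\ell^*$, we get $a_\ell\le C2^{-\gamma|\ell-\ell^*|}\,\mathbb E|S(g)|$. Summing over $\ell$ gives the required bound.

In both cases a constant multiple of $S$ is a majorant of $B$. Apply Lemma 2.3(d) and take the supremum over $\beta$. This gives

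$$U_2(f)^2\ge c\sum_\ell2^{k\ell}s_{2^{\ell+1}}^2,$$

and this series diverges together with $\sum_ii^{k-1}s_i^2$. ∎

**Remarks:**

**III.** An integral in place of the series does not help. Suppose $\nu$ is a signed measure and $\langle S,f\rangle=\int S(g_\theta)\,\nu(d\theta)$, with an integrable integrand, for every $S\in L^2$. By the closed graph theorem, $\int|S(g_\theta)|\,|\nu|(d\theta)$ is at most a multiple of $\|S\|$. This is all that Lemma 2.3(d) uses, so the function in part (b) has no such representation.

**IV.** For even $m$, the failure can be stated without unconditional convergence. Even powers have nonnegative inner products, so a series $\sum_tg_t^{\otimes m}$ that converges in $L^2$ in one order converges in every order. For even $m\ge4$, the sums of such series therefore do not even span the symmetric functions.

**V.** For $m\ge4$ and $\mathcal X=[0,1]$ there are continuous counterexamples. Otherwise the closed graph theorem would give $U_2(f)\le C\|f\|_\infty$ for continuous symmetric $f$. Lemma 2.3(d) would then give $\|Z\|_{L^1}\le C\,\mathbb E\|S\|_{L^2}$, where $Z$ and the majorant (8) are read as step functions on $n$ equal intervals. The left side is at least $c$, while the right side is at most $Cn^{(1-k)/2}$.

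#### 3.2.2 Argument via Majorants

Partition $\mathcal X$ into $n$ cells of equal measure, and identify tensors on $\mathbb R^n$ with step functions. Their $L^p$ norms are their entrywise $\ell_p$ norms, up to a factor that cancels in every inequality below. Step functions are dense, so by Lemma 2.3(a) it suffices to prove positive results for them, uniformly in $n$.

In the other direction, suppose that every symmetric $f\in L^p$ has an expansion. For a step function $B$, the value $B(g)$ depends only on the cell averages of $g$. Lemma 2.3(b), Lemma 2.3(d) and duality therefore give, uniformly in $n$,

$$|B(g)|\le\mathbb E|S(g)|\ \text{ for all }g\in\mathbb R^n\quad\Longrightarrow\quad\|\operatorname{Sym}B\|_q\le C\,\mathbb E\|S\|_q. \tag{10}$$

If (10) fails in one order, it fails in all higher orders: tensor $B$ and $S$ with a power of a new coordinate vector. The next two propositions are proved in Appendices B and C.

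**Proposition 3.8 (Two variables)** *Let $m=2$ and $1<p<\infty$. If $q$ is an even integer, then $U_p(F)\le C\|F\|_p$ for every symmetric matrix $F$. Otherwise (10) fails.*

**Proposition 3.9 (Three variables)** *If $m=3$ and $2<q<\infty$, then (10) fails.*

**Proof of Theorem 3.1** For $p=1$, write a symmetric step function as a combination of symmetrized products of cell indicators, and apply (3) to each product. The $L^1$ norms of the resulting terms add up to at most $(m^m/m!)\|f\|_1$. This gives case 1. Case 2 is Proposition 3.8, and case 3 is Theorem 3.2(a).

Now let $p>1$, and suppose that neither case 2 nor case 3 holds.

- If $q$ is not an even integer, (10) fails by Proposition 3.8.
- If $q\ge4$ is even, then $m\ge3$, and (10) fails by Proposition 3.9.
- If $q=2$, then $m\ge4$, and Theorem 3.2(b) applies with $s_i=1/i$.

The last two assertions follow from Lemma 2.3(b). ∎

#### 3.2.3 Compact Multilinear Forms

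The Hilbert–Schmidt theorem also expands every compact self-adjoint operator, unconditionally in operator norm. This version does not extend at all. For a symmetric $m$-linear form $A$ on $L^2(\mathcal X)$, put $\|A\|_{\rm op}=\sup_{\|u\|\le1}|A(u)|$. Call $A$ *compact* if it is a limit in this norm of finite-dimensional tensors.

**Proposition 3.10 (No expansion in operator norm)** *For $m\ge3$, some compact symmetric $m$-linear form is not the sum of any series $\sum_t\lambda_tg_t^{\otimes m}$ that converges unconditionally in $\|\cdot\|_{\rm op}$.*

**Proof** The proofs of Lemma 2.3(a) and (b) work in any Banach norm. So if the claim were false, every compact $A$ would have an expansion with $\sum_t|\lambda_t||\langle g_t,u\rangle|^m\le C\|A\|_{\rm op}$ for all unit vectors $u$.

Take $A=Z$ on an $n$-dimensional subspace with projection $P$. Averaging $u$ over the unit sphere of that subspace gives $\sum_t|\lambda_t|\|Pg_t\|^m\le Cn^{(m+1)/2}$. Hence

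$$cn^m\le\|Z\|^2=\sum_t\lambda_tZ(Pg_t)\le Cn^{m/2+1},$$

which is false for large $n$. ∎

## 4 Ranking Functions

An exchangeable ranking function on $m+1$ documents is determined by one function $h(x_0,\{x_1,\dots,x_m\})$ that is symmetric in its last $m$ arguments [1, Theorem 3.2]. As in [1], we expand it with $x_0$ held fixed. We say that $h$ is *representable* if there are signs and measurable $g_t:\mathcal X^2\to\mathbb R$ such that, for almost every $x_0$, the series (1) converges unconditionally to $h(x_0,\cdot)$ in $L^2(\mathcal X^m)$.

**Theorem 4.1 (Representation of exchangeable ranking functions)**

(a) *Every $h\in L^2(\mathcal X^{m+1})$ is representable if and only if the list has at most four documents.*

(b) *Let $\mathcal X$ be the $d$-dimensional torus and let $s\ge0$. Every $h$ in the Sobolev space $H^s(\mathcal X^{m+1})$ is representable if and only if $s\ge d(k-1)/2$.*

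(c) *For lists of any length, every $h\in L^2(\mathcal X^{m+1})$ has a representation, convergent in the same sense, of the form*

$$h(x_i,\{x_{\setminus i}\})=\sum_t\Big(\prod_{j\ne i}a_t(x_i,x_j)\Big)\cos\Big(\sum_{j\ne i}\theta_t(x_i,x_j)\Big). \tag{11}$$

**Proof** We first deal with measurability. Let $\mathcal H$ be a separable Hilbert space of symmetric functions on which $U_2$ is at most a multiple of the norm, and let $h\in L^2(\mathcal X;\mathcal H)$. Write $h=\sum_jh_j$, where each $h_j$ takes finitely many values in $\mathcal H$ and the norms of the $h_j$ are summable. Expand each value of $h_j$. Multiply its factors by the indicator of the set of $x_0$ on which that value is taken, and absorb $|\lambda_t|^{1/m}$ into them. For almost every $x_0$ we have $\sum_j\|h_j(x_0)\|_{\mathcal H}<\infty$. The proof of Lemma 2.3(a) then shows that the pooled series represents $h$.

(a) For $m\le3$, take $\mathcal H$ to be the symmetric functions in $L^2$. For $m\ge4$, take $h(x_0,\cdot)=f$ with $f$ from Theorem 3.2(b).

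(b) Let $(e_i)$ be the real Fourier basis, ordered by frequency. For symmetric $f$, the squared $H^s$ norm is equivalent to $\sum_ii^{2s/d}\|f(e_i,\cdot)\|^2$. If $2s/d\ge k-1$, then (9) allows us to take $\mathcal H$ to be the symmetric functions in $H^s$. If $2s/d<k-1$, then $k\ge2$. Carry out the construction of Theorem 3.2(b) in this basis with $s_i=i^{-k/2}$. The resulting $f$ lies in $H^s$ and has no expansion.

(c) Let $T$ be a symmetric tensor on $\mathbb R^N$, and let $g$ be a standard complex Gaussian vector. The covariance of $g^{\otimes m}$ is $m!\operatorname{Sym}$. Hence, by Cauchy–Schwarz,

$$T=\frac1{m!}\mathbb E\big[T(\bar g)\,g^{\otimes m}\big],\qquad\frac1{m!}\mathbb E|T(\bar g)S(g)|\le\|T\|\|S\|.$$

Lemma 2.3(a) and (c) hold with complex scalars. So every symmetric $f\in L^2$ has a complex expansion of size at most $2\|f\|$, and the measurability argument applies. Absorb each coefficient into its factor, write the factor as $a_te^{\mathrm i\theta_t}$, and take real parts. ∎

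Part (c) gives a parameterization of listwise ranking functions that needs no smoothness. Each term carries a second pairwise function, which acts as a phase.

## A Prior Work on Product Decompositions

The closest positive results concern greedy approximation. Repeatedly subtracting a best rank-one term gives a series that converges in the order in which it is produced [4, 5]. These results do not address rearrangement. By Theorem 3.1, for $m\ge4$ no rule for choosing real powers can give convergence in every order. In finite dimensions, Robeva [3] studies tensors with orthogonal decompositions, and Ribot et al. [6] characterize when successive rank-one approximations are valid in any order. Both concern special families of tensors.

Jaynes [7] observed that De Finetti's theorem holds for finite binary sequences once the mixing measure may be signed. Janson, Konstantopoulos and Yuan [8] treat general spaces, and Janson [9] relates the problem to polarization in tensor products of $\ell_1$. Our case $p=1$ is an elementary instance of that idea.

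Hardy and Littlewood [10] showed that, for even $q$, majorizing the Fourier coefficients of a function cannot decrease its $L^q$ norm. Boas [11] gave counterexamples for other exponents, and Bachelis [12] showed by a product construction that no constant repairs the inequality. Appendix B transfers these arguments to matrices.

Random sign tensors are a classical tool, going back to the Kahane–Salem–Zygmund inequality. Defant et al. [15] study unconditional *bases* in spaces of polynomials. Our question differs because the terms may depend on $f$, and the symmetric functions in $L^2$ do have orthonormal bases. The counting in Appendix C follows the approach of Kahn and Szemerédi [16]. The Gaussian identity behind (11) is Bargmann's [17].

## B Proof of Proposition 3.8

*Even $q$.* Consider the compact convex set of symmetric matrices

$$\mathcal K=\{F:\ -G\preceq F\preceq G\text{ for some }G\text{ with }\|G\|_p\le1\}.$$

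The constraints are strictly feasible at $F=0$ with $G$ a small multiple of $\mathrm{Id}$. Lagrange duality therefore gives, for symmetric $B$,

$$\max_{F\in\mathcal K}\langle B,F\rangle=\min\{\|Y_++Y_-\|_q:\ B=Y_+-Y_-,\ Y_\pm\succeq0\}.$$

Let $\circ$ denote the entrywise product. The matrix $(Y_++Y_-)^{\circ q}-(Y_+-Y_-)^{\circ q}$ is a nonnegative combination of entrywise products of $Y_+$ and $Y_-$. By the Schur product theorem it is positive semidefinite, so the sum of its entries is nonnegative. As $q$ is even, this says that $\|Y_++Y_-\|_q\ge\|B\|_q$. Hence $\mathcal K$ contains every symmetric $F$ with $\|F\|_p\le1$.

Such an $F$ equals $F_+-F_-$, where $F_\pm=(G\pm F)/2\succeq0$ and $\|F_\pm\|_p\le1$. Write $F_\pm=\mathbb E\,g^{\otimes2}$ with $g$ of law $N(0,F_\pm)$. For symmetric $S$, Hölder's inequality on four indices gives

$$\mathbb E\,S(g)^2=\langle S,F_\pm\rangle^2+2\operatorname{tr}(SF_\pm SF_\pm)\le3\|S\|_q^2\|F_\pm\|_p^2.$$

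Lemma 2.3(c) yields $U_p(F)\le2\sqrt3$.

*Other $q$.* Put $J=\lceil q/2\rceil+1$, so that $\binom{q/2}{J}<0$. Let $\phi_s(z)=1+rz+sz^J$ on the unit circle, with normalized measure. Then

$$\frac{d}{ds}\Big|_{s=0}\int|\phi_s|^q=q\operatorname{Re}\int(1+rz)^{q/2-1}(1+r\bar z)^{q/2}z^J=q\binom{q/2}{J}r^J+O(r^{J+2}).$$

So we can fix small $r,s>0$ with $\|\phi_{-s}\|_q>\|\phi_s\|_q$.

Let $\zeta$ be a primitive $N$-th root of unity. Define Hermitian matrices by $B_{ab}=\phi_{-s}(\zeta^{a-b})$ and $S_{ab}=\phi_s(\zeta^{a-b})$. For large $N$ we have $\|B\|_q>\|S\|_q$. Each monomial contributes a positive semidefinite matrix, so $B=Y_+-Y_-$ and $S=Y_++Y_-$ with $Y_\pm\succeq0$. Kronecker powers preserve this structure and make the ratio $\|B\|_q/\|S\|_q$ arbitrarily large.

Finally, replace each Hermitian matrix $H$ by the real symmetric matrix $\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix}$. This preserves positivity and changes entrywise norms by a bounded factor. We obtain real matrices with $|B(g)|\le S(g)$ for all $g$ and an unbounded ratio of norms, so (10) fails. ∎

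## C Proof of Proposition 3.9

Let $n$ be large and put $\eta=n^{-1/(3q)}$. Choose an $n\times n\times n$ array $B$ with independent entries. Each entry is a uniform sign with probability $\eta^2/n$, and is zero otherwise. With probability tending to one, the following three properties hold.

1. The array has at least $\eta^2n^2/2$ nonzero entries.

2. Restrict any two of the three indices to sets of sizes $1\le n_1\le n_2$. Then at most $C(\eta^2n_1n_2+n_2\log n)$ nonzero entries remain. Indeed, a binomial variable with mean $a$ exceeds $2a+u$ with probability at most $e^{-u}$, and there are at most $3n^{2n_2}$ restrictions of given sizes, up to the order of the two sets.

3. Let $x,y,z\in\{0,\pm1\}^n$ have support sizes $1\le n_1\le n_2\le n_3$ in some order. Then
$$|B(x,y,z)|\le C\sqrt{(\eta^2n_1n_2+n_2\log n)\,n_3\log n}\le C\log n\,\big(\eta\sqrt{n_1n_2n_3}+\sqrt{n_2n_3}\big).$$
This follows by conditioning on a support that satisfies property 2, applying Hoeffding's inequality to the signs, and taking a union bound over at most $(2n+1)^{3n_3}$ triples for each $n_3$.

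Fix such an array. A real vector $x$ can be written coordinatewise as

$$x=\int_0^{\|x\|_\infty}\operatorname{sgn}(x)\,\mathbf 1_{\{|x|>t\}}\,dt.$$

If $x_1^*\ge x_2^*\ge\dots$ are the magnitudes of its coordinates, then

$$\int_0^\infty\#\{i:|x_i|>t\}^{1/2}\,dt=\sum_ix_i^*\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\log n}\ \|x\|.$$

Regard $B$ as a tensor on $\mathbb R^{3n}$, with its three slots in disjoint blocks, and let $g=(x,y,z)$. Integrating property 3 over the three thresholds gives

$$|B(g)|\le C\log^3n\,\big(\eta\|g\|^3+\|g\|_\infty\|g\|^2\big)\le C\log^3n\,\big(\eta\|g\|^3+\eta^{-2}\|g\|_\infty^3\big).$$

For the second inequality, consider separately the cases $\|g\|_\infty\le\eta\|g\|$ and $\|g\|_\infty>\eta\|g\|$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^{3n}$, let $e_i$ be the coordinate vectors, and set

$$S=C\log^3n\,\Big(\eta\,\xi\otimes\mathrm{Id}+\eta^{-2}\sum_i\xi'_i\,e_i^{\otimes3}\Big).$$

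Evaluated at $g$, the tensor in parentheses is a centred Gaussian with variance $\eta^2\|g\|^6+\eta^{-4}\sum_ig_i^6$. So $S$ is a majorant of $B$ when $C$ is large. By the choice of $\eta$,

$$\mathbb E\|S\|_q\le C\log^3n\,\big(\eta\,n^{2/q}+\eta^{-2}n^{1/q}\big)\le C\eta\,n^{2/q}\log^3n.$$

The blocks are disjoint, so symmetrization causes no cancellation, and property 1 gives $\|\operatorname{Sym}B\|_q\ge c(\eta n)^{2/q}$. The ratio of the two sides of (10) is therefore at least $c\,\eta^{2/q-1}/\log^3n$. Since $q>2$, this tends to infinity. ∎

## D Directions for Future Work

Theorem 3.2 is the best possible criterion among upper bounds on the singular values, but it does not characterize individual functions. For example, $\sum_is_ie_i^{\otimes m}$ has an expansion for every square-summable sequence $(s_i)$. A usable formula for $U_2(f)$ when $m\ge4$ remains to be found.

Our proofs control the size of an expansion but not its number of terms. It would be useful to know whether a boosting procedure can attain (4) with few terms. We have also treated complex factors only in $L^2$, and we do not know for which $p$ the representation (11) holds.
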